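\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\tx}{\tilde{\mathbf x}}
\newcommand{\tu}{\tilde{\mathbf u}}
\newcommand{\tw}{\tilde{\mathbf w}}
\newcommand{\bPhi}{\mathbf\Phi}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A Short Proof of the Localized Data-driven\\ System Level Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amo Alonso, Yang and Matni parametrize the localized closed-loop responses of a noise-free linear network by Hankel matrices of locally recorded data. We give a short, self-contained proof of this parametrization under the hypotheses that their argument uses: each augmented local subsystem is controllable, and its input, which includes the boundary states, is persistently exciting of order equal to its state dimension plus the horizon. The main step is Willems' fundamental lemma. We prove it in two paragraphs, by following a trajectory from rest to its first window outside the span of the data. The excitation hypothesis printed in the original theorem is weaker than ours. We show by examples that it is insufficient, and that our order cannot be lowered in general. On symmetric graphs our parametrization is the original one. On directed graphs the neighborhoods must be changed, and the same proof covers the changed statement.
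\end{abstract}

\section{Introduction}

Controller synthesis for a large network is practical only if each subsystem can do its share using information gathered nearby. The main theorem of \citet[Theorem 2]{AYM} achieves this without a model. For a noise-free linear time-invariant (LTI) network whose local subsystems are controllable and sufficiently excited, it expresses each block column of a localized closed-loop response as a combination of trajectories recorded around a single subsystem. In this paper we derive that parametrization from the definitions in about a page. Throughout, we refer to the arXiv version of December 2021.

\textbf{Prior work:}
The proof in \citet{AYM} starts from the fundamental lemma of \citet{WRMD}. It passes through the data-driven form of System Level Synthesis (SLS) due to \citet{XM} and a column-wise corollary, and ends with a boundary lemma that is checked on a $4\times4$ block partition of the dynamics. Most of the difficulty lies in the fundamental lemma, which is cited. The original proof of that lemma works with polynomial annihilators. The simplest proofs we know are those of \citet{vW} and \citet{Ber}. The first constructs shifted vectors in a left kernel and eliminates them by two back substitutions, the Cayley--Hamilton theorem and the Kalman rank test. The second filters the data with the characteristic polynomial and uses the rank of a matrix built from Markov parameters. Both first establish a rank condition and then deduce that the data span all trajectories. \citet{MPD} give a constructive proof for a single input.

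\textbf{Contributions:}
We prove the spanning property directly. Controllability enters only through its definition, which lets us start any trajectory from rest. One linear dependence then shows that such a trajectory has no first window outside the span of the data. No left kernel, characteristic polynomial or controllability matrix appears. The passage to the network takes one further observation about supports.

Several ingredients are borrowed. Counting $r+1$ time shifts in a space of dimension $r$ is the device of \citet{WRMD} and \citet{vW}, who apply it to annihilators. What we add is to apply it to the windows of a trajectory started from rest, which makes the remaining steps of those proofs unnecessary. Viewing the columns of a response as trajectories is due to \citet{XM}. The augmented subsystem and the extension by zero are due to \citet{AYM}; see \citet{AC} for earlier prediction from the data of neighboring nodes.

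The printed theorem is false if read literally, so we must say what we prove. Its proof applies the fundamental lemma to the augmented subsystem, and we assume exactly the controllability and excitation that this application requires. We also adjust the neighborhoods when the graph is not symmetric. Each change is justified by a counterexample.

\textbf{Paper structure:}
\S\ref{sec:problem} sets up the problem and \S\ref{sec:lemma} proves the fundamental lemma. \S\ref{sec:main} proves the localized parametrization, together with a variant under a different excitation hypothesis. \S\ref{sec:examples} contains the counterexamples, which the proof does not use, and \S\ref{sec:conclusion} concludes.

\textbf{Notation:}
Boldface letters are signals, identified with the stacked vectors of their samples. For a set $\cS$ of subsystems, $[x]_{\cS}$ is the corresponding part of $x$ and $n_{\cS}$ is its dimension. Likewise $[A]_{\cS\cU}$ is a submatrix of $A$, and $\cS^c$ is the complement of $\cS$. A \emph{window} is a run of consecutive samples. The Hankel matrix $H_L(\mathbf w)$ has as its columns all the length-$L$ windows of a finite signal $\mathbf w$. The signal is \emph{persistently exciting} (PE) of order $L$ if this matrix has full row rank. We write $H_1$ for the first block row of $H_L$, and $H_L(\mathbf x,\mathbf u)$ for $H_L(\mathbf x)$ stacked on $H_L(\mathbf u)$. The $i$-th block column of the identity is $I^i$.

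\section{Problem Formulation}\label{sec:problem}

The network $x(t+1)=Ax(t)+Bu(t)$ has $N$ subsystems and a block-diagonal matrix $B$, so that
\begin{equation}\label{eq:dyn}
[x(t+1)]_j=\sum_{k=1}^N [A]_{jk}[x(t)]_k+[B]_{jj}[u(t)]_j,\qquad j=1,\dots,N.
\end{equation}
A \emph{trajectory} is a state and input signal that satisfies the dynamics at all consecutive times of its domain. We are given one recorded trajectory $(\tx,\tu)$, a horizon $L\ge1$ and a radius $d\ge0$.

Draw an edge $k\to j$ when $[A]_{jk}\ne0$. Let $\mathbf{out}_i(d)$ be the set of subsystems that can be reached from $i$ in at most $d$ steps, and $\mathbf{in}_i(d)$ the set of those from which $i$ can be so reached. The graph is \emph{symmetric} if the reverse of every edge is an edge, and in that case the two sets agree.

Without driving noise, SLS \citep{ADLM} describes a closed loop by the maps $x(t)=\Phi_x[t]x(0)$ and $u(t)=\Phi_u[t]x(0)$, for $0\le t<L$. We collect them in a \emph{system response} $\bPhi=(\bPhi_x,\bPhi_u)$, and write $\bPhi^i$ for the block column that multiplies $[x(0)]_i$.

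\begin{definition}
A response $\bPhi$ is \emph{achievable} if $\Phi_x[0]=I$ and each of its columns is a trajectory of \eqref{eq:dyn}. It is \emph{$d$-localized} if, for each $i$, $\bPhi_x^i$ vanishes outside $\mathbf{out}_i(d)$ and $\bPhi_u^i$ vanishes outside $\mathbf{out}_i(d+1)$.
\end{definition}

Achievability is the constraint $Z_{AB}\bPhi=I$ of \citet{AYM}, written out. The problem is to describe the achievable $d$-localized responses using, for each $\bPhi^i$, only data recorded near subsystem $i$.

\section{Data-driven Parametrization of Trajectories}\label{sec:lemma}

This section concerns a single LTI system. As usual, controllable means that every state can be reached from the origin in finitely many steps.

\begin{lemma}[Fundamental lemma of \citealp{WRMD}]\label{lem:fund}
Let $z(t+1)=Fz(t)+Ev(t)$ be a controllable system with $z(t)\in\mathbb R^r$. Let $\tw$ be a trajectory whose input is PE of order $r+L$. Then every trajectory of length $L$ lies in $\cD:=\im H_L(\tw)$.
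\end{lemma}

\begin{proof}
Suppose that some trajectory of length $L$ is not in $\cD$. Its initial state can be reached from the origin, so it is a window of a trajectory $\mathbf w$ on $\mathbb Z$ that is zero in the distant past. Let $\mathbf w_k$ be the length-$L$ window of $\mathbf w$ starting at time $k$. Zero windows belong to $\cD$, so there is a first window that does not. After shifting time,
\begin{equation}\label{eq:first}
\mathbf w_r\notin\cD,\qquad \mathbf w_k\in\cD\quad\text{for all }k<r.
\end{equation}

For $k=0,\dots,r$, let $\mathbf y_k$ be the window of $\mathbf w$ of length $r+L$ starting at time $k$. By persistency of excitation, some $H_{r+L}(\tw)g_k$ has the same input as $\mathbf y_k$. The $r+1$ differences $\mathbf y_k-H_{r+L}(\tw)g_k$ are trajectories with zero input. Such trajectories are determined by their initial state in $\mathbb R^r$, so the differences are linearly dependent. Hence, for some $0\le s\le r$ and some scalars $c_k$,
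\[
\mathbf y_s+\sum_{k=0}^{s-1}c_k\mathbf y_k\in\im H_{r+L}(\tw).
\]
Delete the first $r-s$ and the last $s$ samples. This turns every column of $H_{r+L}(\tw)$ into a column of $H_L(\tw)$, and turns $\mathbf y_k$ into $\mathbf w_{k+r-s}$. Therefore
\[
\mathbf w_r+\sum_{k=0}^{s-1}c_k\mathbf w_{k+r-s}\in\cD,
\]
which contradicts \eqref{eq:first}.
\end{proof}

\begin{remark}
The proof only needs the initial state of the given trajectory to be reachable. This refinement of the lemma is known \citep{MMG,Yu}.
\end{remark}

\section{Localized Data-driven System Level Synthesis}\label{sec:main}

We first define the local system to which Lemma~\ref{lem:fund} will be applied, and then prove the parametrization.

\subsection{The Augmented Subsystem}

For each subsystem $i$, put
\[
\cS_i:=\mathbf{out}_i(d),\qquad \cU_i:=\mathbf{out}_i(d+1),\qquad \cW_i:=\bigcup_{j\in\cU_i}\mathbf{in}_j(1).
\]
Thus $\cW_i$ consists of $\cU_i$ and the subsystems that act on it directly. On a symmetric graph the three sets are $\mathbf{in}_i(d)$, $\mathbf{in}_i(d+1)$ and $\mathbf{in}_i(d+2)$. The equations \eqref{eq:dyn} with $j\in\cU_i$ involve only variables on $\cW_i$, which allows the following definition.

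\begin{definition}
The \emph{augmented subsystem} of $i$ is the LTI system formed by the equations \eqref{eq:dyn} with $j\in\cU_i$. Its state is $[x]_{\cU_i}$, and its input is
\[
[\bar u]_i:=\big([u]_{\cW_i},\,[x]_{\cW_i\setminus\cU_i}\big).
\]
\end{definition}

A trajectory of the augmented subsystem is therefore a signal $([\mathbf x]_{\cW_i},[\mathbf u]_{\cW_i})$ that satisfies these equations. The restriction to $\cW_i$ of any trajectory of the network is one.

\subsection{Parametrization from Local Data}

\begin{theorem}\label{thm:main}
Let $(\tx,\tu)$ be a trajectory of \eqref{eq:dyn}. Assume that, for every $i$,
\begin{enumerate}[(a)]
\item the augmented subsystem of $i$ is controllable, and
\item its recorded input $([\tu]_{\cW_i},[\tx]_{\cW_i\setminus\cU_i})$ is PE of order $n_{\cU_i}+L$.
\end{enumerate}
Then $\bPhi$ is achievable and $d$-localized if and only if, for every $i$,
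\begin{equation}\label{eq:Phi}
[\bPhi^i]_{\cU_i}=H_L([\tx]_{\cU_i},[\tu]_{\cU_i})\,\mathbf G^i,\qquad [\bPhi^i]_{\cU_i^c}=0,
\end{equation}
for some matrix $\mathbf G^i$ that satisfies
\begin{subequations}\label{eq:G}
\begin{align}
H_1([\tx]_{\cU_i})\,\mathbf G^i&=[I^i]_{\cU_i},\label{eq:G1}\\
H_L([\tx]_{\cW_i\setminus\cS_i})\,\mathbf G^i&=0,\label{eq:G2}\\
H_L([\tu]_{\cW_i\setminus\cU_i})\,\mathbf G^i&=0.\label{eq:G3}
\end{align}
\end{subequations}
The ``if'' direction holds without (a) and (b).
\end{theorem}

\begin{proof}
Fix $i$ and drop it from the names of the sets.

($\Rightarrow$) The columns of $\bPhi^i$ are trajectories of the network, so those of $[\bPhi^i]_{\cW}$ are trajectories of the augmented subsystem. By Lemma~\ref{lem:fund} there is a matrix $\mathbf G^i$ with
\begin{equation}\label{eq:key}
[\bPhi^i]_{\cW}=H_L([\tx]_{\cW},[\tu]_{\cW})\,\mathbf G^i.
\end{equation}
Now $\Phi_x^i[0]=I^i$, while $\bPhi_x^i$ vanishes outside $\cS$ and $\bPhi_u^i$ vanishes outside $\cU$. Reading off the rows of \eqref{eq:key} gives \eqref{eq:Phi} and \eqref{eq:G}.

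($\Leftarrow$) Conditions \eqref{eq:Phi} and \eqref{eq:G} give $\Phi_x^i[0]=I^i$, and show that $\bPhi_x^i$ vanishes outside $\cS$ and $\bPhi_u^i$ outside $\cU$. They also give \eqref{eq:key}, since both of its sides vanish on $\cW\setminus\cU$. So each column of $[\bPhi^i]_{\cW}$ is a combination of recorded windows, and hence satisfies \eqref{eq:dyn} for $j\in\cU$. For $j\notin\cU$, equation \eqref{eq:dyn} reads $0=0$, because the state and input of $j$ vanish and there is no edge from $\cS$ to $j$. Thus every column of $\bPhi^i$ is a trajectory of the network.
\end{proof}

This completes the proof of the main result. Since the two descriptions define the same set of responses, any objective may be minimized over the matrices $\mathbf G^i$ instead of over $\bPhi$.

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
On a symmetric graph, \eqref{eq:Phi} and \eqref{eq:G} are equations (17) and (18) of \citet{AYM}. The left side of their (17a) is indexed by $\mathbf{in}_i(d)$, which we read as $\mathbf{in}_i(d+1)$ so that the dimensions agree.

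Their controllability hypothesis can be read either as (a) or as controllability of $([A]_{\cW_i\cW_i},[B]_{\cW_i\cW_i})$. The second reading implies (a), because every trajectory of that pair is a trajectory of the augmented subsystem. Both readings are therefore covered.

Their printed excitation hypothesis is that $[\tu]_{\mathbf{in}_i(d+1)}$ is PE of order $n_{\mathbf{in}_i(d)}+L$. Their proof, however, invokes the fundamental lemma for the augmented subsystem, which requires (b). We show in \S\ref{sec:examples} that neither the printed signal nor the printed order suffices.
\end{remark}

\subsection{Boundary States That Cannot Be Excited}

Hypothesis (b) asks the boundary states to vary freely. This can be arranged on a long cycle of scalar subsystems with $B=I$, where each boundary state is steered by its outer neighbor. It cannot be arranged in the chain of oscillators simulated by \citet{AYM}. There the state $(\theta_j,\omega_j)$ always obeys $\theta_j(t+1)=\theta_j(t)+\Delta t\,\omega_j(t)$, so it is never PE of order $2$.

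To cover such networks, we take as an input only the signal that actually enters $\cW_i$ from outside. Let the columns of $E_i$ be a basis of $\im[A]_{\cW_i\cW_i^c}$, and define $e_i(t)$ by
\[
E_ie_i(t)=[A]_{\cW_i\cW_i^c}[x(t)]_{\cW_i^c}.
\]

\begin{corollary}\label{cor:variant}
Theorem~\ref{thm:main} remains true if, for some or all $i$, hypotheses (a) and (b) are replaced by the following: the pair $([A]_{\cW_i\cW_i},[B]_{\cW_i\cW_i})$ is controllable, and the recorded signal $([\tu]_{\cW_i},\tilde{\mathbf e}_i)$ is PE of order $n_{\cW_i}+L$.
\end{corollary}

\begin{proof}
The hypotheses were used only to obtain \eqref{eq:key}. The equations \eqref{eq:dyn} with $j\in\cW_i$ form a controllable system with state $[x]_{\cW_i}$ and input $([u]_{\cW_i},e_i)$. If $\bPhi$ is achievable and $d$-localized, each column of $[\bPhi^i]_{\cW_i}$ is a trajectory of this system with $e_i=0$. Apply Lemma~\ref{lem:fund} and discard the rows belonging to $e_i$.
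\end{proof}

The signal $e_i$ does not appear in \eqref{eq:Phi} or \eqref{eq:G}, so it need not be measured. In the oscillator chain it consists, up to scaling, of the angles of the at most two subsystems adjacent to $\cW_i$. These angles can be prescribed through the inputs and initial states of those subsystems, independently of $[u]_{\cW_i}$.

\section{Counterexamples to the Printed Statement}\label{sec:examples}

We now show that the changes made in Theorem~\ref{thm:main} are needed, for every $d\ge0$ and $L\ge1$.

\subsection{Setup}

All subsystems are scalar, with state $x_j$ and input $u_j$, and $B=I$. Every controllability hypothesis above therefore holds. The \emph{deadbeat response}, given by $\Phi_x[0]=I$, $\Phi_u[0]=-A$ and zero at later times, is achievable and $d$-localized. In each example the parametrization fails to represent it.

\subsection{Exciting the physical inputs is not enough}

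Take the path with $N=2d+6$ subsystems and dynamics
\[
x_j(t+1)=x_{j-1}(t)+x_{j+1}(t)+u_j(t),
\]
omitting the terms with index $0$ or $N+1$. Fix any order $K$. We build a record with $x_1\equiv0$ in two stages.

First choose finitely supported inputs $u_1,\dots,u_{N-1}$ on $\mathbb Z$ that are jointly PE of order $K$ on some interval. Set $x_1=0$, solve the $j$-th equation for $x_{j+1}$ for $j=1,\dots,N-1$, and solve the last equation for $u_N$. All these signals have finite support, so the network returns to rest. Then apply inputs $u_2,\dots,u_N$ that are jointly PE of order $K$, together with $u_1=-x_2$. This keeps $x_1$ at zero.

Each $\cW_i$ consists of at most $2d+5$ consecutive subsystems, so it omits subsystem $1$ or subsystem $N$. Hence in the combined record $[\tu]_{\cW_i}$ is PE of order $K$ for every $i$. Yet \eqref{eq:G1} has no solution for $i=1$, because $x_1\equiv0$.

\subsection{The order cannot be lowered}

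Take the cycle with $N=2d+2$ subsystems and dynamics
\[
x_j(t+1)=x_{j+1}(t)+\varepsilon x_{j-1}(t)+u_j(t),
\]
with indices modulo $N$. For $\varepsilon>0$ the graph is symmetric, $\cU_i=\cW_i$ is the whole network, and $n_{\cS_i}=N-1$. The augmented input is then $u$, and the printed order is
\[
K:=n_{\cS_i}+L=n_{\cU_i}+L-1.
\]

Begin with $\varepsilon=0$. Choose finitely supported scalar signals $y,u_2,\dots,u_{N-1}$, and set $x_1=y$ and $u_1(t)=y(t-L+1)$. Solving the equations in turn for $x_2,\dots,x_N,u_N$ gives a finitely supported trajectory, with
\[
u_N(t)=y(t+N)-y(t+N-L)-y(t)-\sum_{j=2}^{N-1}u_j(t+N-j).
\]
The input on $0\le t<K$ can be prescribed arbitrarily. Indeed, $u_2,\dots,u_{N-1}$ are free, the values of $u_1$ fix $y(1-L),\dots,y(N-1)$, and each $u_N(t)$ is then set, in increasing order of $t$, by the choice of $y(t+N)$. Do this for a basis of the input windows of length $K$, and place the resulting trajectories one after another. The record is PE of order $K$ and satisfies $u_1(t+L-1)=x_1(t)$ throughout.

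Now keep the states and replace each $u_j$ by $u_j-\varepsilon x_{j-1}$. This gives a trajectory of the system with parameter $\varepsilon$, and it is still PE of order $K$ for small $\varepsilon>0$. Every recorded window of length $L$, indexed from $0$, satisfies
\[
u_1(L-1)+\varepsilon x_N(L-1)=x_1(0).
\]
For the first column of the deadbeat response, the left side is $0$ and the right side is $1$. So \eqref{eq:Phi} fails for $i=1$. For unstructured systems, the sharpness of the order in the fundamental lemma is known \citep{MPD,SWC}; the point here is that the missing trajectory is localized.

\subsection{Incoming sets do not work on directed graphs}

Let $x_1(t+1)=u_1(t)$ and $x_2(t+1)=x_1(t)+u_2(t)$, so that the only edge is $1\to2$. Then $\mathbf{in}_1(d+1)=\{1\}$, and the printed parametrization forces $[\bPhi^1]_2=0$, whatever the data. The deadbeat response has $[\Phi_u^1[0]]_2=-1$.

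\section{Conclusion}\label{sec:conclusion}

We have proved the parametrization of \citet{AYM} for noise-free networks whose augmented subsystems are controllable and persistently excited, without relying on any earlier result. The proof consists of one linear dependence among the windows of a trajectory started from rest, and the observation that a localized signal satisfies the distant equations trivially. The same argument covers directed graphs, with the neighborhoods of \S\ref{sec:main}, and the alternative excitation hypothesis of Corollary~\ref{cor:variant}. The weaker hypothesis printed in the original statement does not suffice.

\end{document}
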